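# Same Budget, Less Forgetting: A Log-Determinant Law for Evolution Strategies in Post-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolution Strategies (ES) learn a new task while random-walking through weight space, and the walk damages older tasks. We ask how much of this damage a better reward could prevent, and we answer the question in the local quadratic model. Let $B$ be the curvature of the old loss. Gaining $D$ on a non-conflicting new task while forgetting at most $F$ takes
$$\log\det(I+LB),\qquad L=D^2/F,$$
reward evaluations, up to an additive error of the population size times a logarithm. The lower bound covers every reward, step-size rule and weighting of the population. The upper bound is attained by penalizing old-task outputs after whitening them with a scheduled kernel.

Penalizing the old loss itself, as replay does, is not optimal. For eigenvalues $i^{-a}$ with $a>1$, the required budget has order $L$ without a penalty, $L^{a/(2a-1)}$ with the best replay schedule, and $L^{1/a}$ with the best reward. When training continues indefinitely, the right penalty has curvature $B^{1/2}$. With this penalty and high effective rank, the usual constant-step z-scored algorithm is nearly optimal.

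## 1 Introduction

ES is now a practical way to post-train large language models using forward passes alone (Qiu et al., 2025), but it can erase earlier skills (Abdi et al., 2026). Hoy, Wang and Pan (2026) trace this to a random walk. Along directions that the reward ignores, each coordinate gains variance $\alpha^2/N$ per step, where $\alpha$ is the step size and $N$ the population size. In their sequential experiments, 300 iterations per task degrade earlier tasks, so they stop at 100.

Their theory has a single landscape, that of the task being trained. Forgetting happens on a second landscape, which the reward is free to take into account. This suggests a question: **over all possible rewards, what is the least forgetting at which ES can make a given amount of progress?** A penalty can push the walk back, but the push is estimated from the same few perturbations and injects noise of its own. It is therefore unclear how much a penalty can achieve, or whether the old loss is the right one.

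We treat the choice of reward as a stochastic control problem and solve it for every quadratic objective. With the best rewards, a whole ES run is worth one proximal step, whose length is fixed by a log-determinant equation.

Our contributions are:

1. Matching upper and lower bounds on the learning–forgetting frontier of ES, with no assumption on the spectrum and no dependence on the parameter count (Propositions 1 and 2).
2. A polynomial separation between the optimal reward and replay under every deterministic schedule (Proposition 3).
3. A square-root law for unlimited training, attained by the unmodified z-scored update with a fixed reward (Propositions 4 and 5).

## 2 Related Work

**Forgetting under ES.** Schweighofer et al. (2026) reduce forgetting by decaying the weights toward their initial values. Pitzalis et al. (2026) add replay evaluations to the fitness. Both studies are empirical. Liang et al. (2026) and Dailey et al. (2026) analyze the cost of ES noise on the training landscape. The closest theory is that of Shu, Mu and Dai (2026), who compute the expected quadratic forgetting of one zeroth-order step. These works evaluate particular updates. We know of no earlier bound on forgetting over all rewards.

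**Penalties for continual learning.** Elastic weight consolidation uses the old task's Fisher information as the penalty (Kirkpatrick et al., 2017). Kernel-whitened output penalties appear in Pan et al. (2020), with a Bayesian motivation. Ours arises from controlling perturbation noise, and its ridge parameter follows a schedule.

**Random directions on quadratics.** Zeroth-order rates involving $\operatorname{tr}B$ appear in Malladi et al. (2023), and accelerated rates involving $\operatorname{tr}B^{1/2}$ in Yue et al. (2023). Beyer and Arnold (2003) predict that noisy ES spreads its residual loss equally over eigendirections. This is the effect that makes replay wasteful here.

For a single Gaussian sketch, Dereziński et al. (2020) obtain a ridge-type formula governed by $\operatorname{tr}[LB(I+LB)^{-1}]$. Dereziński and Rebrova (2024) use such estimates for greedy sketch-and-project. Our Lemma 1 adapts their leave-one-out method and the inverse-Wishart estimates of Halko et al. (2011). Riccati recursions with random coefficients are classical (Athans et al., 1977). What is new is the solution of the multi-step, non-greedy problem and its consequences for forgetting.

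## 3 Methodology

### 3.1 Evolution strategies

Write $x_t=\theta_t-\theta_0\in\mathbb R^d$. Each step draws independent $\epsilon_1,\dots,\epsilon_N\sim\mathcal N(0,I_d)$, with $N\ge2$, and sets
$$x_{t+1}=x_t+\sum_{i=1}^N w_i\epsilon_i,\qquad \sum_i w_i=0. \tag{1}$$
A *scheme* is any rule for choosing the weights such that $\mathbb E\|x_t\|^2<\infty$. It may be randomized, and it may use both tasks and all perturbations drawn so far, including the current ones.

Let $R_i=R(x_t+\sigma\epsilon_i)$ be rewards with population mean $\mu_R$ and standard deviation $\sigma_R$. Two schemes are of particular interest:
$$\text{z-scored ES: } w_i=\frac{\alpha}{N}\,\frac{R_i-\mu_R}{\sigma_R},\qquad\quad \text{unnormalized ES: } w_i=\frac{R_i-\mu_R}{2\sigma}.$$
The first is the update of Hoy et al. The second is the same update with $\alpha$ proportional to $\sigma_R$.

Centering costs one degree of freedom, so we put $n=N-1$ and call $q=nT$ the *budget* of a $T$-step run. Our lower bounds hold for uncentered weights with $n=N$. At a fixed horizon they also cover momentum, iterate averaging and $\ell_2$ decay toward $\theta_0$ with deterministic coefficients, since these only multiply each step's contribution to $x_T$ by a constant.

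### 3.2 Learning and forgetting

The model's outputs on old data change by $Jx$, and the old loss is $\|Jx\|^2=x^\top Bx$. Here $B=J^\top J\neq0$ has rank $r$ and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The new task has reward $\langle v,x\rangle$, with $\|v\|=1$. The *gain* and the *forgetting* at time $t$ are
$$D_t=\mathbb E\langle v,x_t\rangle,\qquad F_t=\mathbb E\,x_t^\top Bx_t,$$
and we write $D=D_T$ and $F=F_T$. The tasks are *non-conflicting* if $Bv=0$. Gradient ascent on the new task then forgets nothing, so all forgetting is due to ES.

We use the spectral function $\Gamma(L)=\log\det(I+LB)$ and its two variants
$$\Gamma_-(L)=\sum_{i>n+3}\log(1+L\lambda_i),\qquad \Gamma_+(L)=\Gamma(L)+N\log(1+L\lambda_1).$$
The Moreau envelope of a convex function $f$ is $f_\ell(x)=\min_z\{f(z)+\|z-x\|^2/\ell\}$, with $f_0=f$. It is the value of one proximal step of length $\ell$.

## 4 Theoretical Results

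Formal statements are in Appendix A and proofs in Appendix B.

### 4.1 An optimal ES run is worth one proximal step

Let $f$ be a quadratic with curvature $B$. If the cost-to-go after a step is $f_\ell$, then the best cost-to-go before it is close to $f_{\ell+n/\Gamma'(\ell)}$. Each evaluation therefore raises $\Gamma(\ell)$ by about one, and the best achievable loss is $f_L(0)$ with $\Gamma(L)\approx q$ (Proposition 1).

For non-conflicting tasks, let $q(L)$ be the least budget at which $D>0$ and $F\le D^2/L$ is achievable. Proposition 2 gives
$$\boxed{\ \big|\,q(L)-\log\det(I+LB)\,\big|\ \le\ (N+2)\log(1+L\lambda_1)+N\ } \tag{2}$$

### 4.2 The optimal penalty is whitened replay

Let $K=JJ^\top$ be the covariance of the old-task outputs under unit Gaussian weight noise. The reward that attains (2) is proportional to
$$2\beta\langle v,x\rangle-(Jx)^\top(I+m_tK)^{-1}(Jx), \tag{3}$$
linearized at the current iterate, for an explicit decreasing schedule $m_t$.

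This reward needs the new-task score, the old-task outputs and $K$. It does not need to know which weight directions matter, since $K$ is unchanged by rotations of weight space. Early in the run it defends many directions equally. Near the end it concentrates on the stiffest ones.

### 4.3 Ordinary replay is polynomially suboptimal

Replay uses the penalty $x^\top Bx$. The stiffest directions then dominate the reward variance, and the softer ones are left undefended. For $\lambda_i=i^{-a}$ with $a>1$, Proposition 3 gives the following budgets.

| Method | Budget to reach $D^2/F\ge L$ | For $a=2$ |
|---|---|---|
| No old-task information, with or without $\ell_2$ decay | $\Theta(L)$ | $L$ |
| Replay with the best schedule | $\Theta(L^{a/(2a-1)})$ | $L^{2/3}$ |
| Best reward | $(1+o(1))\frac{\pi}{\sin(\pi/a)}L^{1/a}$ | $\pi L^{1/2}$ |

The benefit depends strongly on the spectrum. Take $N=30$ and $T=100$, as in Hoy et al. For the hypothetical spectrum $\lambda_i=i^{-2}$ with $r=10^6$, the best reward divides forgetting at equal gain by a factor between 340 and 630. For a flat spectrum of the same rank, no reward reduces it by even 1% (Remark 3).

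### 4.4 Unlimited training calls for a square root

Suppose there is no deadline, and ES must keep learning at rate $\bar D$ per evaluation. The least possible time-averaged forgetting is then approximately
$$\bar F=\bar D^{\,2}\,(\operatorname{tr}B^{1/2})^2, \tag{4}$$
whereas constant-strength replay incurs at least $\bar D^{\,2}\,r\operatorname{tr}B$ (Proposition 4). For $\lambda_i=i^{-a}$, forgetting can be bounded uniformly in time and rank exactly when $a>2$.

The optimal penalty is $x^\top B^{1/2}x=(Jx)^\top K^{-1/2}(Jx)$, with the inverse taken on the range of $K$. At high effective rank it also works for z-scored ES with constant $\alpha=\sigma/2$ (Proposition 5). That analysis uses the actual sample z-scores and does not freeze $\sigma_R$.

## 5 Discussion

The random walk of Hoy et al. can be steered, but only in about as many directions as there are reward evaluations. The log-determinant gives the exact price. It also shows that the loss one wants to preserve is generally the wrong loss to put in the reward.

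The results concern a local model with isotropic Gaussian perturbations, and we report no experiments. We treat $K$ as known. It can be estimated from forward passes of the base model, but that cost is not charged to the budget. The replay lower bounds concern unnormalized ES with deterministic schedules. Nonlinear post-processing of the weights, such as $\ell_1$ decay, lies outside (1). Finally, a linear new task never saturates, so the first row of the table does not contradict the success of weight decay on tasks that do.

## Appendix A: Formal Statements

### A.1 The best reward on a quadratic landscape

Put
$$\phi(\ell)=\sum_i\frac{\lambda_i}{1+\ell\lambda_i},\qquad \psi(\ell)=\phi(\ell)+\frac{\lambda_1}{1+\ell\lambda_1},$$
and define $\ell_0=0$, $\ell_{k+1}=\ell_k+n/\psi(\ell_k)$ and $\phi_k=\phi(\ell_k)$.

**Proposition 1 (Log-determinant law).** Let $f(x)=x^\top Bx-2\langle b,x\rangle$, with any $b\in\mathbb R^d$, and let $L>0$.

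(a) If $q\le\Gamma_-(L)$, every scheme satisfies $\mathbb Ef(x_T)\ge f_L(0)$.

(b) Run unnormalized ES, using at step $t=T-1-k$ the reward
$$R=-\phi_k^{-1}\,f_{\ell_k+N/\phi_k}. \tag{5}$$
If $q\ge\Gamma_+(L)$, then $\mathbb Ef(x_T)\le f_L(0)+\sigma^2\operatorname{tr}B$. The last term is absent if each reward is linearized at the current iterate.

Proof in B.2 and B.3.

**Remark 1 (Scope).** Taking $f$ to be a weighted sum of two losses covers curved new tasks. Part (a) also extends to any differentiable $f$ for which $f(x)-x^\top Bx$ is convex. To see this, replace that difference by its tangent plane at the minimizer defining $f_L(0)$. This lowers $f$ and preserves $f_L(0)$.

### A.2 The learning–forgetting frontier

**Proposition 2 (Frontier).** Let $S(L)=v^\top(B+I/L)^{-1}v$.

(a) If $q\le\Gamma_-(L)$, every scheme has $F\ge D^2/S(L)$.

(b) If $q\ge\Gamma_+(L)$, every gain $D$ is attained by (5) with $b=\beta v$ for a suitable $\beta$, and $F\le D^2/S(L)+\sigma^2\operatorname{tr}B$. Linearized rewards remove the last term.

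If $Bv=0$, then $S(L)=L$ and (2) holds. In that case (5) equals (3), up to a positive factor and an additive constant, with $m_t=\ell_k+N/\phi_k$.

Proof in B.4.

Linearizing (3) requires only the parent model's old-task outputs, which cost one extra forward pass per step.

**Remark 2 (Noisy scores).** Let $Bv=0$. Suppose the scheme sees only old-task outputs and new-task scores with independent $\mathcal N(0,\sigma_\xi^2)$ noise. Let $s=\sigma^2/(\sigma^2+\sigma_\xi^2)$ be the signal fraction of Hoy et al. Replace the $v$-coordinate of each $\epsilon_i$ by its standardized noisy observation $\tilde h_i$. Since $\mathbb E[\langle v,\epsilon_i\rangle\mid\tilde h_i]=\sqrt s\,\tilde h_i$, the same weights give a noiseless scheme with the same $F$ and gain $D/\sqrt s$. Conversely, (3) with $\beta\sqrt s$ in place of $\beta$ reproduces the noiseless weights. So the law holds with $L=D^2/(sF)$.

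**Remark 3 (Keeping all perturbations).** Any method whose final update is a linear combination of $q$ independent standard Gaussian directions is covered by Lemma 1 below with $n=q$. For $Bv=0$ this gives
$$F\ge\frac{D^2}{q}\sum_{i>q+3}\lambda_i .$$
Unpenalized ES attains $F=D^2\operatorname{tr}B/q$. So a budget of $q$ can remove at most the contribution of the top $q+3$ eigenvalues. In particular, storing and reweighting all past perturbations does not improve the exponent $1/a$.

### A.3 The cost of standard remedies

A *replay scheme* is unnormalized ES with rewards $2\beta_t\langle v,x\rangle-\gamma_t\,x^\top Bx$, linearized or not. The coefficients $\beta_t\in\mathbb R$ and $\gamma_t\ge0$ are arbitrary and deterministic.

**Proposition 3 (Separation).** Let $Bv=0$.

(a) If the weights depend only on the $v$-coordinates of the perturbations and on independent randomness, then $F\ge D^2\operatorname{tr}B/q$. Unnormalized ES on the new task attains equality.

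(b) Let $\lambda_i=i^{-a}$ for $i\le r$, with $a>1$, and let $1\le L\le r^a$. The least budget at which a replay scheme achieves $D>0$ and $F\le D^2/L$ is $\Theta(L^{a/(2a-1)})$. The constants depend only on $a$ and $N$.

(c) For this spectrum and fixed $N$, $q(L)\sim\frac{\pi}{\sin(\pi/a)}L^{1/a}$ as $L\to\infty$ and $r^a/L\to\infty$.

Proof in B.5.

### A.4 Unlimited training

Let $Bv=0$ and $A=B^{1/2}$. Define
$$\bar F=\limsup_{T\to\infty}\frac1T\sum_{t<T}F_t,\qquad \bar D=\liminf_{T\to\infty}\frac{D_T}{nT}.$$

**Proposition 4 (Square-root law).** Put $\tau_-=\sum_{i>n+3}\sqrt{\lambda_i}$ and $\tau_+=\operatorname{tr}A+N\|A\|$.

(a) Every scheme with $0<\bar D<\infty$ has $\bar F\ge\tau_-^2\bar D^2$.

(b) Unnormalized ES with reward $(2\beta\langle v,x\rangle-x^\top Ax)/\tau_+$ has $\bar D=\beta/\tau_+$ and $\bar F\le\tau_+^2\bar D^2+\frac{\sigma^2}2\operatorname{tr}B$. Linearization removes the last term.

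(c) Every replay scheme with constant coefficients has $\bar F\ge r\operatorname{tr}B\cdot\bar D^2$.

Proof in B.6.

**Proposition 5 (Z-scored ES with a fixed reward).** Let $N\ge4$, and let $\kappa$ be the mean norm of a standard Gaussian vector in $\mathbb R^n$. Assume
$$\varepsilon:=\frac{N\sqrt{\operatorname{tr}B}}{\operatorname{tr}B^{1/2}}\le1 .$$
Run z-scored ES with constant $\alpha=\sigma/2$ on the reward $2\beta\langle v,x\rangle-x^\top Ax$, where $\beta=\alpha\operatorname{tr}A/(\kappa\sqrt{2N})$. Then, for an absolute constant $C$ and every $T$,
$$\frac1T\sum_{t<T}F_t\le(1+C\sqrt\varepsilon)\,\beta^2,\qquad \frac{D_T}T\ge(1-C\sqrt\varepsilon)\,\frac{\alpha\kappa}{\sqrt{2N}} .$$

Proof in B.7.

**Remark 4 (Near-optimality).** By Cauchy–Schwarz, $\tau_-\ge(1-\varepsilon)\operatorname{tr}A$. So as $\varepsilon\to0$, the ratio $\sqrt{\bar F}/\bar D$ in Proposition 5 is within a factor $n/\kappa^2+o(1)$ of the optimum over all schemes. For $N=30$ we have $n/\kappa^2<1.02$.

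## Appendix B: Detailed Derivations

### B.1 Setup

Let the columns of $O\in\mathbb R^{N\times n}$ be an orthonormal basis of the zero-sum vectors, and put $G=[\epsilon_1,\dots,\epsilon_N]\,O$. Then $G$ is a $d\times n$ standard Gaussian matrix, independent of the past. Every step (1) has the form $Gw$ with $w\in\mathbb R^n$. For symmetric $P$, Isserlis' formula gives
$$\mathbb E\,GG^\top=nI,\qquad \mathbb E\,GG^\top PGG^\top=n(\operatorname{tr}P\cdot I+NP). \tag{6}$$

For a convex quadratic $g$, write $g(x+z)=g(x)+2\langle c,z\rangle+z^\top Pz$. We call $c$ its *slope* at $x$ and $P$ its *curvature*. In an eigenbasis of $P$, with eigenvalues $p_1\ge p_2\ge\cdots$,
$$g_\delta(x)=g(x)-\sum_i\frac{\delta c_i^2}{1+\delta p_i}. \tag{7}$$
The envelope $g_\delta$ has slope $(I+\delta P)^{-1}c$ and curvature $P(I+\delta P)^{-1}$. It is nonincreasing in $\delta$, and $(g_\delta)_{\delta'}=g_{\delta+\delta'}$.

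Suppose $-R$ is a quadratic with slope $y$ at $x$ and curvature $M$. The unnormalized step is
$$x^+-x=-GG^\top y-\tfrac\sigma2\zeta,\qquad \zeta=\sum_i(e_i-\bar e)\epsilon_i,\qquad e_i=\epsilon_i^\top M\epsilon_i-\operatorname{tr}M, \tag{8}$$
where $\bar e$ is the mean of the $e_i$. Linearizing $R$ removes $\zeta$.

Negating all perturbations fixes $GG^\top$ and negates $\zeta$. So $\zeta$ is centered and uncorrelated with $GG^\top y$. Negating a single $\epsilon_i$ shows that the cross terms in $\mathbb E\,\zeta^\top P\zeta$ vanish. Isserlis' formula gives
$$\mathbb Ee_i^2=2\operatorname{tr}M^2,\qquad \mathbb E[e_i^2\,\epsilon_i^\top P\epsilon_i]=2\operatorname{tr}M^2\operatorname{tr}P+8\operatorname{tr}(M^2P).$$
Since $e_i-\bar e=\frac nNe_i-\frac1N\sum_{j\ne i}e_j$, we obtain
$$\mathbb E\,\zeta^\top P\zeta=2n\operatorname{tr}M^2\operatorname{tr}P+\frac{8n^2}N\operatorname{tr}(M^2P).$$
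Put $\Pi=\operatorname{tr}P\cdot I+NP$. Using (6) and $4n\le N^2$,
$$\mathbb Eg(x^+)\le g(x)-2n\langle c,y\rangle+n\,y^\top\Pi y+\frac{n\sigma^2}2\operatorname{tr}(M^2\Pi). \tag{9}$$

### B.2 Lower bound over all schemes

**Lemma 1.** Let $g$ be a convex quadratic with $\tau=\sum_{j>n+3}p_j>0$. Then, for every $x$,
$$\mathbb E\min_w g(x+Gw)\ge g_{n/\tau}(x).$$

*Proof.* Work in an eigenbasis of $P$, and let $a_j\in\mathbb R^n$ be the rows of $G$. Put $W=\sum_jp_ja_ja_j^\top$, and let $W_{-i}$ be this sum without its $i$-th term. These matrices are almost surely invertible.

We first show that
$$\mathbb E\operatorname{tr}W_{-i}^{-1}\le n/\tau. \tag{10}$$
Let $p=p_{n+3}$ and $k=n+1+\lceil\tau/p\rceil$. Cap every coefficient $p_j$ at $p$. The capped coefficients with $j\ne i$ sum to at least $(n+2)p+\tau\ge kp$. Decrease them further until they sum to $kp$. Both operations can only increase the trace of the inverse.

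The resulting coefficient vector is a convex combination of vectors with $k$ entries equal to $p$ and all others zero, because these are the vertices of the scaled hypersimplex. The trace of the inverse is convex. A Wishart matrix in dimension $n$ with $k\ge n+2$ degrees of freedom has mean inverse $I_n/(k-n-1)$. Hence the left side of (10) is at most $n/(p(k-n-1))\le n/\tau$.

Next,
$$\min_wg(x+Gw)=g(x)-\sum_{i,j}c_ic_j\,a_i^\top W^{-1}a_j .$$
By the Sherman–Morrison formula, $a_i^\top W^{-1}a_i=t_i/(1+p_it_i)$, where $t_i=a_i^\top W_{-i}^{-1}a_i$. Put $\delta=n/\tau$. Then (10) gives $\mathbb Et_i\le\delta$. The map $t\mapsto t/(1+p_it)$ is concave and increasing, so the $i$-th diagonal term has mean at most $\delta/(1+\delta p_i)$.

The off-diagonal terms are integrable by Cauchy–Schwarz. They are odd in $a_i$, so they have mean zero. Comparing with (7) proves the lemma. ∎

*Proof of Proposition 1(a).* The hypothesis forces $r>n+3$. The curvature of $f_\ell$ has eigenvalues $\lambda_i/(1+\ell\lambda_i)$, so its tail sum in Lemma 1 is $\Gamma_-'(\ell)$.

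Define $u_0=0$ and $u_{k+1}=u_k+n/\Gamma_-'(u_k)$. For any scheme, Lemma 1 gives
$$\mathbb Ef_{u_k}(x_{t+1})\ge\mathbb Ef_{u_{k+1}}(x_t).$$
Chaining these inequalities yields $\mathbb Ef(x_T)\ge f_{u_T}(0)$.

By concavity, $\Gamma_-(u_{k+1})-\Gamma_-(u_k)\le n$. Therefore $\Gamma_-(u_T)\le q\le\Gamma_-(L)$. So $u_T\le L$, and $f_{u_T}(0)\ge f_L(0)$. ∎

### B.3 Upper bound for the explicit reward

*Proof of Proposition 1(b).* Fix $k$ and let $g=f_{\ell_k}$, whose curvature $P$ has trace $\phi_k$. The reward (5) is $-g_{N/\phi_k}/\phi_k$. In the notation of (9), this means $y=\Pi^{-1}c$ and $M=\Pi^{-1}P$. Hence
$$\mathbb Eg(x^+)\le g(x)-\sum_i\frac{nc_i^2}{\phi_k+Np_i}+\frac{\sigma^2}2\sum_i\frac{np_i^2}{\phi_k+Np_i}.$$
Let $\delta=n/(\phi_k+p_1)=\ell_{k+1}-\ell_k$. Then $\delta/(1+\delta p_i)=n/(\phi_k+p_1+np_i)$, so
$$\frac{\delta}{1+\delta p_i}\le\frac n{\phi_k+Np_i}\le\frac{2\delta}{1+\delta p_i}.$$
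We also have $\sum_i\delta p_i^2/(1+\delta p_i)=\phi_k-\phi_{k+1}$. Together with (7), these give
$$\mathbb Ef_{\ell_k}(x^+)\le f_{\ell_{k+1}}(x)+\sigma^2(\phi_k-\phi_{k+1}).$$
Chaining yields $\mathbb Ef(x_T)\le f_{\ell_T}(0)+\sigma^2\operatorname{tr}B$. For linearized rewards the $\sigma^2$ terms do not arise.

It remains to show that $\ell_T\ge L$. The function $\psi$ is decreasing, and $\psi(\ell)\ge\psi(0)/(1+\ell\lambda_1)$. Using $z\ge1+\log z$,
$$\begin{aligned}\Gamma(\ell_T)+\log(1+\ell_T\lambda_1)=\int_0^{\ell_T}\psi
&\ge n\sum_{k<T}\frac{\psi(\ell_{k+1})}{\psi(\ell_k)}\\
&\ge q+n\log\frac{\psi(\ell_T)}{\psi(0)}\ \ge\ q-n\log(1+\ell_T\lambda_1).\end{aligned}$$
Thus $\Gamma_+(\ell_T)\ge q\ge\Gamma_+(L)$, and so $\ell_T\ge L$. ∎

### B.4 The frontier

*Proof of Proposition 2.* For $b=\beta v$ we have $\mathbb Ef(x_T)=F-2\beta D$ and $f_L(0)=-\beta^2S(L)$. Part (a) follows from Proposition 1(a) with $\beta=D/S(L)$.

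For (b), the recursion (8) is linear in $(x,\beta,\sigma)$. So $x_T=\beta X+\sigma Y$, where $X$ and $Y$ do not depend on $\beta$ or $\sigma$. Under negation of all perturbations in the run, $X$ is even and $Y$ is odd. Hence
$$D=\beta D_*,\qquad F=\beta^2F_*+\sigma^2\,\mathbb E\,Y^\top BY,$$
where $D_*$ and $F_*$ are the gain and forgetting of $X$.

Proposition 1(b) with $\beta=0$ gives $\mathbb E\,Y^\top BY\le\operatorname{tr}B$. Its linearized version with $\beta=1$ gives $2D_*\ge F_*+S(L)$. Therefore $D_*>0$ and $D_*^2\ge F_*S(L)$. Taking $\beta=D/D_*$ proves (b).

If $Bv=0$, then $S(L)=L$ and
$$f_\ell(x)=(Jx)^\top(I+\ell K)^{-1}(Jx)-2\beta\langle v,x\rangle-\beta^2\ell .$$
If $q<\Gamma_-(L)$, applying (a) to a slightly smaller $L$ shows that $F>D^2/L$ whenever $D>0$. With (b), this gives $\Gamma_-(L)\le q(L)\le\Gamma_+(L)+n$, which implies (2). ∎

### B.5 Standard remedies

*Proof of Proposition 3(a).* Write step $t$ as $G_tw_t$. Since $Jv=0$, the matrices $JG_t$ are independent of all the weights. So $F=\operatorname{tr}B\sum_t\mathbb E\|w_t\|^2$. By Cauchy–Schwarz,
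$$D^2=\Big(\sum_t\mathbb E\langle G_t^\top v,w_t\rangle\Big)^2\le q\sum_t\mathbb E\|w_t\|^2 .$$
Equality holds when $w_t$ is a constant multiple of $G_t^\top v$. ∎

*Proof of Proposition 3(b).* By the parity argument of B.4, linearization leaves $D$ unchanged and does not increase $F$. So we may take
$$x_{t+1}=x_t+GG^\top(\beta_tv-\gamma_tBx_t),\qquad D=n\sum_t\beta_t .$$
Let $H=\operatorname{diag}(h_i)\succeq0$ be diagonal in the eigenbasis of $B$ and supported on its range. By (6),
$$\mathbb E[x_{t+1}^\top Hx_{t+1}\mid x_t]=x_t^\top H'x_t+n\beta_t^2\operatorname{tr}H,$$
where $H'$ is diagonal with entries
$$h_i'=(1-2n\gamma_t\lambda_i+nN\gamma_t^2\lambda_i^2)\,h_i+n\gamma_t^2\lambda_i^2\operatorname{tr}H. \tag{11}$$
The bracket is always at least $1/N$.

Let $H^{(0)}=B$, and let $H^{(j)}$ be the result of $j$ applications of (11), going backward from time $T$. Then
$$F=n\sum_{j<T}\beta_{T-1-j}^2\operatorname{tr}H^{(j)},\qquad\text{and hence}\qquad \frac{D^2}F\le n\sum_{j<T}\frac1{\operatorname{tr}H^{(j)}} . \tag{12}$$
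In the rest of this proof, $c$, $C$ and $c_0$ are positive constants depending only on $a$ and $N$.

**Lower bound.** We show that no schedule can make $\operatorname{tr}H^{(j)}$ decay faster than $j^{1/a-1}$.

Fix a power of two $m$ with $2m\le r$. For $k=1,2,4,\dots,m$, consider the block mass $\sum_{k\le i<2k}h_i$. Initially each block mass is at least $2^{-a}m^{1-a}$. By (11), a step of strength $\gamma$ multiplies the $k$-th block mass by at least
$$\rho_k=\max\{1/N,\ 1-2nz\}+4^{-a}nkz^2,\qquad z=\gamma k^{-a}.$$
We have $1-\rho_k\le\min\{2nz,\ 4^an/k\}$. Also $\log\rho\ge-N(1-\rho)_+$ for $\rho\ge1/N$. This gives the first of the following bounds, and the term in $z^2$ gives the second:
$$\log\rho_k\ge-C\min\{\gamma k^{-a},\,1/k\},\qquad \log\rho_k\ge1\ \text{ if }\gamma\ge2^{a+1}k^{a-1/2}. \tag{13}$$

Call a step *large* if $\gamma\ge2^{a+1}m^{a-1/2}$. Put $\tilde\gamma=0$ for large steps and $\tilde\gamma=\gamma$ otherwise. We claim that every step satisfies
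$$\sum_kk^{a-1/2}\log\rho_k\ge c\tilde\gamma-C,\qquad \log\rho_m\ge-C\tilde\gamma m^{-a}. \tag{14}$$
For a large step, all the logarithms are positive. For any other step, the second inequality is contained in (13).

For the first inequality, the negative terms sum to at least
$$-C\sum_k\min\{\gamma k^{-1/2},\,k^{a-3/2}\}.$$
Even when taken over all powers of two, this sum is $O(\gamma)$, and it is $o(\gamma)$ as $\gamma\to\infty$ by dominated convergence. If $\gamma\ge2^{a+1}$, the largest $k$ that meets the condition in (13) is below $m$ and contributes at least $2^{-2a-1}\gamma$. This proves (14).

Suppose now that $\operatorname{tr}H^{(j)}\le2^{-a-1}m^{1-a}$. Then every block mass has at least halved. So for each $k$, the values of $\log\rho_k$ over the $j$ steps sum to at most $-\log2$. The first inequality in (14) gives $\sum\tilde\gamma\le Cj$, and the second gives $\sum\tilde\gamma\ge cm^a$. Hence $j\ge c_0m^a$.

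Given $j<T$, choose the least power of two $m$ with $c_0m^a>j$. Then $m\le C(1+j)^{1/a}$, and $2m\le r$ provided $T\le cr^a$. It follows that $\operatorname{tr}H^{(j)}\ge c(1+j)^{1/a-1}$. By (12), $L\le CT^{2-1/a}$.

If instead $T>cr^a$, then $T\ge cL\ge cL^{a/(2a-1)}$. The lower bound holds in both cases.

**Upper bound.** Take $\beta$ constant and $\gamma=1/(2\operatorname{tr}B+N\lambda_1)$. The bracket in (11) is then at most $1-n\gamma\lambda_i$. Put $\Sigma=\sum_{j<T}\operatorname{tr}H^{(j)}$. Summing geometric series,
$$\Sigma\le\sum_i\min\Big\{T\lambda_i,\frac1{n\gamma}\Big\}+\gamma\operatorname{tr}B\cdot\Sigma\le CT^{1/a}+\frac\Sigma2 .$$
Thus $D^2/F=nT^2/\Sigma\ge cT^{2-1/a}$. ∎

*Proof of Proposition 3(c).* Comparing the sum with an integral gives
$$\Gamma(L)\sim L^{1/a}\int_0^\infty\log(1+z^{-a})\,dz=\frac{\pi}{\sin(\pi/a)}\,L^{1/a}.$$
The error in (2) is $O(\log L)$. ∎

### B.6 Unlimited training

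*Proof of Proposition 4.* Let $g(x)=x^\top Ax-2\beta\langle v,x\rangle$. Its slope $c=Ax-\beta v$ satisfies $\|c\|^2=x^\top Bx+\beta^2$.

(a) Assume $\tau_->0$ and $\bar F<\infty$, since otherwise there is nothing to prove. Lemma 1 and (7) give $\mathbb Eg(x^+)\ge g(x)-n\|c\|^2/\tau_-$. Summing over steps,
$$2\beta D_T\le\mathbb E\,x_T^\top Ax_T+\frac n{\tau_-}\sum_{t<T}(F_t+\beta^2).$$
Since $\bar F<\infty$, the sequence $F_T$ is bounded along a subsequence. So is the first term on the right, because $A\preceq B/\sqrt{\lambda_r}$. Dividing by $nT$ along this subsequence gives $2\beta\tau_-\bar D\le\bar F+\beta^2$ for every $\beta>0$. Take $\beta=\tau_-\bar D$.

(b) By (8), $D_T=nT\beta/\tau_+$. Apply (9) with $y=c/\tau_+$, $M=A/\tau_+$ and $\Pi\preceq\tau_+I$. This gives
$$\mathbb Eg(x^+)\le g(x)-\frac n{\tau_+}\Big(\|c\|^2-\frac{\sigma^2}2\operatorname{tr}B\Big).$$
Summing and using $\mathbb Eg(x_T)\ge-2\beta D_T$ yields $\frac1T\sum_{t<T}F_t\le\beta^2+\frac{\sigma^2}2\operatorname{tr}B$.

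(c) Here $\bar D=\beta$, which we may assume is nonzero. By (12), $\bar F\ge n\beta^2\Sigma$, where now $\Sigma=\sum_{j\ge0}\operatorname{tr}H^{(j)}$. We may assume $\Sigma<\infty$, which forces $\gamma>0$.

Summing (11) over $j$ gives $2n\gamma\sum_jh_i^{(j)}\ge1+n\gamma^2\lambda_i\Sigma$ for each $i\le r$. Summing over $i$,
$$2n\gamma\Sigma\ge r+n\gamma^2\Sigma\operatorname{tr}B\ge2\gamma\sqrt{rn\Sigma\operatorname{tr}B}.$$
Hence $n\Sigma\ge r\operatorname{tr}B$. ∎

### B.7 Constant-step z-scored ES

*Proof of Proposition 5.* Z-scores are unchanged when the reward is rescaled. By rescaling $x$ and $A$, we may therefore assume $\alpha=\sqrt N$ and $\operatorname{tr}A=2\kappa$. Then
$$\sigma=2\sqrt N,\qquad\beta=\sqrt2,\qquad N\|A\|_F=2\kappa\varepsilon,\qquad\kappa^2\le N .$$
At a state $x$, put $c=Ax-\beta v$, $z=\|Ax\|^2=x^\top Bx$ and $y=\|c\|=\sqrt{z+2}$.

**Moments of one step.** The step is $\xi=Gu$, where
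$$u=-\frac{h+e}{\|h+e\|},\qquad h=\frac{G^\top c}y\sim\mathcal N(0,I_n),\qquad e=\frac\sigma{2y}\,O^\top(\epsilon_i^\top A\epsilon_i)_{i\le N}.$$
We have $\mathbb E\|e\|^2=2Nn\|A\|_F^2/y^2\le8\kappa^2\varepsilon^2/y^2$. Also
$$\Big\|u+\frac h{\|h\|}\Big\|\le\frac{2\|e\|}{\|h\|},\qquad \mathbb E\,\frac{Gh}{\|h\|}=\frac{\kappa c}y .$$
For a unit vector $p$, splitting $p$ along and across $c$ shows that $\mathbb E[\|G^\top p\|^2/\|h\|^2]\le n/(n-2)\le3$. Cauchy–Schwarz then gives
$$\|\mathbb E\xi+\kappa c/y\|\le10\kappa\varepsilon/y. \tag{15}$$
Since $\|u\|=1$, every vector $p$ and symmetric matrix $M$ satisfy
$$\mathbb E\langle p,\xi\rangle^2\le n\|p\|^2,\qquad \mathbb E(\xi^\top M\xi-\operatorname{tr}M)^2\le\mathbb E\|G^\top MG-\operatorname{tr}M\cdot I\|_F^2\le N^2\|M\|_F^2. \tag{16}$$

**A quartic Lyapunov function.** The following construction is modelled on the relative-entropy method for renewal equations (Michel et al., 2005). For $\nu\ge0$, define
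$$M_\nu=A^2e^{-2\nu A},\qquad Q_\nu=x^\top M_\nu x,\qquad\omega_\nu=\tfrac12\operatorname{tr}(Ae^{-2\nu A})+\kappa\sqrt\varepsilon .$$
All integrals below are over $\nu\in[0,\infty)$. Put
$$V(x)=\int\frac{Q_\nu^2}{\omega_\nu},\qquad\bar M=\int\frac{Q_\nu}{\omega_\nu}M_\nu .$$
Note that $\omega_\nu'=-\operatorname{tr}M_\nu$, $\omega_0=\kappa(1+\sqrt\varepsilon)$, $\int M_\nu=A/2$ and $Q_\nu\le Q_0=z$. So $\bar M$ commutes with $A$, and
$$0\preceq\bar M\preceq\frac{z}{2\kappa\sqrt\varepsilon}A. \tag{17}$$
With $\Delta_\nu=2\langle M_\nu x,\xi\rangle+\xi^\top M_\nu\xi$, we have the exact expansion
$$V(x+\xi)-V(x)=4\langle\bar Mx,\xi\rangle+2\xi^\top\bar M\xi+\int\frac{\Delta_\nu^2}{\omega_\nu}. \tag{18}$$

**Main term.** In the first two terms of (18), replace $\xi$ by $-\kappa c/y$ and $\xi^\top\bar M\xi$ by $\operatorname{tr}\bar M$. We use $\bar Mv=0$ and $\partial_\nu Q_\nu=-2x^\top M_\nu Ax$, and integrate by parts. With $\rho_\nu=Q_\nu/\omega_\nu$, the result is
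$$\begin{aligned}-\frac{4\kappa}y\,x^\top\bar MAx+2\operatorname{tr}\bar M
&=-\frac{\kappa z^2}{y\,\omega_0}+\int\Big(2\rho_\nu-\frac\kappa y\rho_\nu^2\Big)\operatorname{tr}M_\nu\\
&\le-\frac{z^2}{(1+\sqrt\varepsilon)\,y}+y .\end{aligned}$$
The inequality holds because the bracket is at most $y/\kappa$ and $\int\operatorname{tr}M_\nu=\kappa$.

**Error terms.** By (15)–(17), the two replacements cost at most $20\sqrt\varepsilon\,z$ and $2\sqrt\varepsilon\,z$ in expectation. For the last term of (18), the bounds (16) give
$$\mathbb E\Delta_\nu^2\le3\big(4n\|M_\nu x\|^2+(\operatorname{tr}M_\nu)^2+N^2\|M_\nu\|_F^2\big).$$
The three terms in parentheses have integrals at most
$$n\|A\|z\le2\kappa\varepsilon z,\qquad\kappa\|A\|_F^2\le\kappa\varepsilon,\qquad\tfrac14N^2\|A\|_F^3\le2\kappa\varepsilon,$$
respectively. Since $\omega_\nu\ge\kappa\sqrt\varepsilon$, the last term of (18) has mean at most $\sqrt\varepsilon\,(6z+9)$. Altogether,
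$$\mathbb EV(x+\xi)-V(x)\le y-\frac{z^2}{(1+\sqrt\varepsilon)\,y}+28\sqrt\varepsilon\,y^2. \tag{19}$$

**Averaging.** The right side of (19) is a concave function of $z$. Let $\bar z=\frac1T\sum_{t<T}F_t$ and $\bar y=\sqrt{\bar z+2}$. Sum (19) over $t<T$, and use $V(0)=0\le V$ and Jensen's inequality. This gives
$$\bar z^2\le(1+\sqrt\varepsilon)\,(\bar y^2+28\sqrt\varepsilon\,\bar y^3).$$
Since $\varepsilon\le1$, this first bounds $\bar y$ by an absolute constant. It then gives $(\bar z-2)(\bar z+1)\le C\sqrt\varepsilon$. So $\bar z\le2+C\sqrt\varepsilon$, which is the first claim because $\beta^2=2$.

Finally, (15) gives $\mathbb E\langle v,\xi\rangle\ge\kappa\sqrt2/y-10\kappa\varepsilon$. The function $1/y$ is convex in $z$, so
$$\frac{D_T}T\ge\frac{\kappa\sqrt2}{\bar y}-10\kappa\varepsilon\ge(1-C\sqrt\varepsilon)\,\frac\kappa{\sqrt2}.$$
Undoing the rescaling completes the proof. ∎
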